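# Cell Complexity of Interval-Verified Continuous-Time Supermartingale Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural supermartingale certificates for stochastic differential equations are checked by covering the state space with cells and bounding the generator on each cell. We show how far better networks, controllers and partitions can reduce the number of cells. Consider a reach-avoid task in a cube of dimension $d$, with bounded coefficients, an unsafe boundary, a convex target at constant distance from the start, and noise of strength at least $\sigma$ in a constant fraction of the coordinates. A verifier that bounds each pure second derivative by a constant on each cell needs $\exp(\Omega(\sigma^2d)-O(1))$ cells to certify any fixed positive probability. This holds for every time-independent $C^2$ certificate and for cells of any shape. The exponent is tight up to a constant factor for Brownian motion with constant drift and $\sigma\le c/\log d$, a system that needs one cell without noise. When all coordinates are noisy and the required probability is close to one, even affine bounds on these derivatives need $\exp(d/\operatorname{polylog}d)$ cells at inverse-polylogarithmic noise.

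## Introduction

A learned safety certificate is useful only if it can be checked. For a continuous-time stochastic system, the expensive part of the check is a differential inequality that involves the gradient and the second derivatives of the certificate.

Neustroev, Giacobbe, and Lukina (2025) introduced formally verified neural certificates for such systems. They apply interval bound propagation (IBP) to the derivatives of a network on a grid, and split the cells on which the test fails. Their benchmarks are two-dimensional, and they report that the generator is much harder to bound than the value. Kong et al. (2026) train directly against the interval bounds, and refine and merge cells adaptively. They reach dimension five on geometric Brownian motion, where the mean partition size grows from 607 cells at $d=2$ to 342,208 at $d=5$.

These results leave open whether the growth is avoidable. The designer chooses the certificate, the partition and often the controller. Moreover, networks can be built so that interval bounds on their values are almost exact (Baader, Mirman, and Vechev 2020). A lower bound must hold against all of this freedom.

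We prove such a bound using only the second-order term of Itô's formula. Throughout, the safe set lies in a cube, its boundary is unsafe, the coefficients are bounded, and the target is convex and separated from the start. We obtain three results.

1. If a constant fraction of the coordinates carry noise of strength $\sigma$, every interval proof of a fixed positive probability has $\exp(\Omega(\sigma^2d)-O(1))$ cells (Theorem 1). This applies to every system in the class.
2. If all coordinates are noisy and the probability is close to one, a weaker exponential bound holds for affine enclosures of the second derivatives (Theorem 2).
3. For Brownian motion with constant drift and $\sigma\le c/\log d$, plain IBP verifies an explicit shallow network on $\exp(O(\sigma^2d))$ boxes (Theorem 3).

To our knowledge, these are the first lower bounds on the partition size for this verification method that hold for all certificates. They are asymptotic, and our constants are too small to explain the cell counts observed in dimension five.

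## Problem Statement

Fix any policy and write the closed-loop system in $\mathbb R^d$ as
$$\mathrm dX_t=f(X_t)\,\mathrm dt+g(X_t)\,\mathrm dW_t,\qquad X_0=x_0 .$$
With $a=gg^\top$, its generator is
$$\mathsf GV=f\cdot\nabla V+\tfrac12\operatorname{tr}(a\nabla^2V).$$
The task is to reach a target $T$ before leaving an open safe set $D$, with probability at least $p\in(0,1)$.

After rescaling, a time-independent reach-avoid certificate is a function $V\in C(\overline D)\cap C^2(D)$ with
$$V\ge0,\qquad V(x_0)\le1-p,\qquad V\ge1\text{ on }\partial D,\tag{1}$$
whose generator is uniformly negative on the *active region*
$$\mathcal A=\{x\in D\setminus T: V(x)<1\}.$$
A reach-avoid-stay certificate, or a certificate for a larger initial set, must meet these conditions too. As in Kong et al. (2026), all of $\partial D$ is unsafe.

### Model Assumptions & Notation

We use parameters $\gamma,\theta\in(0,1]$ and $B,\sigma>0$.

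- **(A1)** We have $x_0\in D\subseteq(-1,1)^d$. The target $T\subset\mathbb R^d$ is nonempty, closed and convex, and its $\ell_\infty$-distance from $x_0$ is at least $\gamma$.
- **(A2)** On $D\setminus T$, we have $|f_i|\le B$ and $a_{ii}\le B$ for all $i$.
- **(A3)** For each $x\in D\setminus T$ there is a set $J(x)$ of at least $\theta d$ coordinates such that $a(x)\succeq\sigma^2\operatorname{diag}(\mathbf 1_{J(x)})$.

These assumptions imply $\sigma^2\le B$. Inequalities between vectors are coordinatewise.

### Cell Proofs

**Definition 1.** A *cell proof* of probability $p$ and size $N$ consists of a function $V$ satisfying (1), a cover of $\mathcal A$ by $N$ arbitrary sets called cells, and a map $h^C:\mathbb R^d\to\mathbb R^d$ for each cell $C$. For every $x\in C\cap\mathcal A$, we require $\partial_{ii}V(x)\le h_i^C(x)$ for all $i$, and
$$\mathsf GV(x)+\tfrac12\sum_i a_{ii}(x)\bigl(h_i^C(x)-\partial_{ii}V(x)\bigr)\le0.\tag{2}$$
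It is an *interval proof* if each $h^C$ is constant, and an *affine proof* if each $h^C$ is affine.

Thus (2) is the decrease condition with each $\partial_{ii}V$ replaced by its upper bound. The dynamics, the gradient and the mixed derivatives are treated exactly. Checking (1) and locating $\mathcal A$ are free.

**Remark 1.** Allowing equality in (2) only strengthens our lower bounds. Our construction satisfies (2) with a uniform margin.

### Comparison to Existing Verifiers

Suppose that a verifier encloses each $\partial_{ii}V$ in an interval, and then evaluates the generator by interval arithmetic. The result contains the left side of (2), with $h_i^C$ the upper endpoints. A successful check on a cover of $\mathcal A$ is therefore an interval proof.

This is the generator test of Neustroev, Giacobbe, and Lukina (2025). Their generator formula agrees with ours for diagonal $a$, as in both of their benchmarks. Their printed cell selection keeps only cells whose value bounds lie between two levels. We count covers of all of $\mathcal A$, which the decrease condition requires.

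The $\partial$-CROWN method (Eiras et al. 2024) encloses each derivative between affine functions and substitutes these into the differential operator. Applied to a generator with constant $a$, it produces an affine proof.

## Lower Bounds for Cell Proofs

A certificate is small at $x_0$ and large on $\partial D$, so it must bend upward in many directions. For any set of $k$ coordinates, we find an active point at which it bends upward in essentially all of them, by about $1/k$ relative to its gradient. A cell that contains many such points must pay for all of these curvatures at once. The drift can pay for only $O(k/\sigma^2)$ of them.

**Theorem 1 (interval proofs).** *Assume (A1)–(A3), and let $\Lambda=2\gamma^{-2}\ln(2/p)$. The size of every interval proof of probability $p$ satisfies*
$$\ln N\ \ge\ \frac{\theta^2\sigma^2d}{72\Lambda B}-5\Lambda .$$

All full proofs are in the technical appendix.

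*Proof sketch.* For each $k$-subset $S$ of the coordinates, touch $V$ from below by a test function that curves upward along $S$. Lemma 1 puts the contact point in a cell and limits the total curvature bound of that cell. For $k$ of order $\sigma^2d$, the sets assigned to one cell must all avoid some $\theta d/2$ coordinates. A cell therefore serves at most a fraction $e^{-\theta k/2}$ of the sets.

**Lemma 1 (contact).** *Assume (A1) and (A3), and fix a cell proof of probability $p$. Let $\Phi\in C^2(\mathbb R^d)$ satisfy*
$$\Phi(x_0)=0,\qquad \Phi<p\text{ on }\overline D,\qquad \Phi<p-1\text{ on }T\cap\overline D .$$
*Every minimizer $x$ of $V-\Phi$ over $\overline D$ lies in $\mathcal A$. For every cell $C\ni x$, we have $h_i^C(x)\ge\partial_{ii}V(x)\ge\partial_{ii}\Phi(x)$ for all $i$, and*
$$\frac{\sigma^2}{2}\sum_{i\in J(x)}\bigl(h_i^C(x)-\partial_{ii}\Phi(x)\bigr)\le-\mathsf G\Phi(x).\tag{3}$$

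An affine bound can be large at one contact point and small at another, so the counting argument does not apply to it. Nevertheless, affine maps cannot follow the curvature well enough.

**Theorem 2 (affine proofs).** *Assume (A1)–(A3) with $\theta=1$. Let $p>1-\gamma/12$ and $R=6B/(\gamma\sigma^2)$. For an absolute constant $c>0$, the size of every affine proof of probability $p$ satisfies*
$$\ln N\ \ge\ \frac{c\,d}{R^{12}\ln^8(2d)}-2 .$$

*Proof sketch.* Choose the coordinates at random, and add a small Gaussian tilt to the test function. If the affine map of a cell has many steep independent directions, its contact points lie in a thin set, which the random tilt rarely hits. Otherwise the map is close to having low rank, and it can rarely be large on all of the chosen coordinates.

## A Matching Neural Certificate

The *corridor problem* is
$$\mathrm dX_t=-e_1\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad x_0=0,$$
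$$D=(-1,1)^d,\qquad T=[-\tfrac34,-\tfrac14]\times[-\tfrac34,\tfrac34]^{d-1}.$$
For $0<\sigma\le1$, it satisfies (A1)–(A3) with $\gamma=1/4$ and $B=\theta=1$. Its coefficients are constant, so interval arithmetic loses nothing on the dynamics.

**Theorem 3 (upper bound).** *Let $\epsilon=1-p$, assume $0\le\sigma^2\le2^{-19}\epsilon/\ln^2(2d)$, and put*
$$k=\max\{1,\lceil2^{17}\sigma^2d/\epsilon\rceil\}.$$
*The corridor problem has a certificate $V$ computed by one hidden layer of $O(d\log(2k))$ units with activation $t\mapsto t_+^3$, plus a linear term, with the following properties.*

1. *At most $e^{2k}$ boxes cover $\{x\in\overline D:V(x)\le1\}\setminus\operatorname{int}T$, and IBP gives $\mathsf GV\le-\epsilon/2$ on each. One box suffices if $k\le3$.*
2. *Axis-parallel splits divide the whole cube into at most $2(2ed/k)^{2k}$ boxes. Each of them lies in $T$, or has IBP bound $V>1$, or has IBP bound $\mathsf GV\le-\epsilon/2$.*

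The second part also counts the boxes needed to locate the active region. This costs at most a logarithmic factor in the exponent. The first part and Theorem 1 give the following.

**Corollary 1.** *For each $p\in(0,1)$ there are $c_p,C_p>0$ such that, whenever $C_p/d\le\sigma^2\le c_p/\ln^2(2d)$, the smallest interval proof of probability $p$ for the corridor problem has size $\exp(\Theta_p(\sigma^2d))$. For $\sigma=0$, it has size one.*

## Examples

### A Corridor with Vanishing Noise

The corridor task succeeds if every coordinate of $\sigma W$ stays in $(-1/4,1/4)$ until time $1/2$. Its probability is therefore at least $1-2d\,e^{-1/(16\sigma^2)}$.

Take $\sigma=2^{-13}/\ln(2d)$ and let $d\to\infty$. The failure probability vanishes faster than any power of $d$, and Theorem 3 gives a certificate of near-linear size for $p=0.99$. Yet every interval proof of even $p=0.01$ has $\exp(\Omega(d/\ln^2d))$ cells. Every affine proof of $p=0.99$ has $\exp(\Omega(d/\ln^{32}d))$ cells.

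**Remark 2.** Some restriction on the enclosures is necessary. With $n=\lceil\ln d\rceil$ and $\epsilon=0.01$, let
$$V(x)=\epsilon(1+x_1)+\sum_i(4x_i/3)^{2n}.$$
This satisfies (1). On $\mathcal A$ we have $x_1>-1/4$, and Hölder's inequality gives $\sum_i(4x_i/3)^{2n-2}\le d^{1/n}\le e$. Hence
$$\mathsf GV\le-\epsilon+8n\,9^{-n}+10\sigma^2n^2<0$$
for large $d$. So there is a one-cell proof whose enclosures are polynomials of degree $O(\log d)$.

### Geometric Brownian Motion

The noise in this benchmark vanishes on the coordinate hyperplanes, but Theorem 1 still applies. Suppose that (A1) and (A2) hold, and that for some $r>0$,
$$g(x)=\nu\operatorname{diag}(x),\qquad T\subseteq[-r,r]^d,\qquad \|x_0\|_2\ge(r+\gamma)\sqrt d .$$
Enlarge the target to the Euclidean ball of radius $r\sqrt d$. This preserves (A1), (A2) and every cell proof.

A point of the cube outside this ball has at least $r^2d/2$ coordinates with $x_i^2\ge r^2/2$. Thus (A3) holds with $\theta=r^2/2$ and $\sigma^2=\nu^2r^2/2$. Whatever the controller, as long as (A2) holds, every interval proof satisfies
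$$\ln N\ge\frac{r^6\nu^2d}{576\Lambda B}-5\Lambda .$$

## Related Work

**Continuous-Time Certificates.** Stochastic barrier certificates go back to Prajna, Jadbabaie, and Pappas (2007). The closest works to ours are Neustroev, Giacobbe, and Lukina (2025) and Kong et al. (2026). The latter show that a strict certificate passes on sufficiently fine partitions, and identify exponential growth as a limitation of their algorithm. Xue (2026) proves that polynomial certificates exist under regularity and ellipticity assumptions. We quantify the cost of checking the best certificate. Higher-order Taylor models, as used by Tang and Li (2026), lie outside our lower bounds.

**Limits of Bound Propagation.** Interval universal approximation and its limits (Baader, Mirman, and Vechev 2020; Wang et al. 2022; Mirman, Baader, and Vechev 2021) concern bounds on network values. The cluster problem in global optimization (Du and Kearfott 1994) concerns the number of boxes for a given function. Here the function is free and is constrained only by a differential inequality and boundary conditions.

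**Techniques.** Touching a supersolution from below and estimating volumes through the contact map is the Alexandrov–Bakelman–Pucci method (see Caffarelli and Cabré 1995). The subset count in Theorem 1 is the elementary bound for covering designs. The low-rank case of Theorem 2 borrows the idea of controlling heavy coordinates before sampling from work on subspaces of $\ell_1$ (Bourgain, Lindenstrauss, and Milman 1989). Our contribution is to use sparse test functions to turn a certificate proof into a covering problem.

## Conclusion & Future Work

Under (A1)–(A3), with the geometry, coefficient bounds, noisy fraction and probability fixed, separate interval bounds on second derivatives cost a number of cells exponential in $\sigma^2d$. Training and refinement cannot remove this cost, and the corridor problem attains it.

A verifier that avoids our bounds must leave the model, for example by bounding the trace term as a whole or by using enclosures of higher degree. We do not know the optimal exponent for affine proofs, and we do not expect the one in Theorem 2 to be sharp. Enclosures of constant degree at least two also remain open.

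## Technical Appendix

### Proof of Lemma 1

At $x_0$ we have $V-\Phi\le1-p$. Where $V\ge1$, which includes $\partial D$, we have $V-\Phi>1-p$. The same strict inequality holds on $T\cap\overline D$, because $V\ge0$. Hence every minimizer $x$ lies in $\mathcal A\subseteq D$.

At $x$, the gradients of $V$ and $\Phi$ agree, and $\nabla^2(V-\Phi)\succeq0$. This gives the coordinatewise inequalities. It also shows that
$$M=\nabla^2(V-\Phi)(x)+\operatorname{diag}\bigl(h_i^C(x)-\partial_{ii}V(x)\bigr)$$
is positive semidefinite, with $M_{ii}=h_i^C(x)-\partial_{ii}\Phi(x)$. Condition (2) reads $\mathsf G\Phi(x)+\frac12\operatorname{tr}(a(x)M)\le0$. By (A3), $\operatorname{tr}(a(x)M)\ge\sigma^2\sum_{i\in J(x)}M_{ii}$, and (3) follows. ∎

### Sparse Quadratics

Separating $T$ from the open $\ell_\infty$-ball of radius $\gamma$ around $x_0$ gives a vector $w$ with $\|w\|_1=1$ and $w\cdot(x-x_0)\le-\gamma$ on $T$. For a probability vector $u\in\mathbb R^d$, define
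$$Q_u(x)=w\cdot(x-x_0)+\frac\gamma2\sum_iu_i\,(x_i^2-x_{0,i}^2).$$
Then $Q_u(x_0)=0$, $\partial_iQ_u=w_i+\gamma u_ix_i$ and $\nabla^2Q_u=\gamma\operatorname{diag}(u)$. Moreover,
$$Q_u\le-\gamma/2\ \text{ on }T\cap\overline D,\qquad Q_u\le5/2\ \text{ and }\ \|\nabla Q_u\|_1\le2\ \text{ on }\overline D.\tag{4}$$

### Proof of Theorem 1

Put $\lambda=\gamma\Lambda$, so that $\Lambda\ge\lambda>1$, and let
$$k=\Bigl\lfloor\frac{\theta\sigma^2d}{36\Lambda B}\Bigr\rfloor .$$
The claimed bound is less than $\theta(k+1)/2-5\Lambda$. If $k<8\Lambda$, this is negative, while $N\ge1$ because $x_0\in\mathcal A$. So assume $k\ge8\Lambda$. It suffices to show $\ln N\ge\theta k/2$.

**Test functions.** For a $k$-subset $S$ of the coordinates, let $u=\mathbf 1_S/k$ and
$$\Phi_S=p\,(1-e^{-\lambda Q_u}).$$
We have $\Phi_S(x_0)=0$ and $\Phi_S<p$. On $T\cap\overline D$, (4) gives $\Phi_S\le p(1-e^{\lambda\gamma/2})=p-2$. So Lemma 1 applies.

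Choose a minimizer $x^S$ of $V-\Phi_S$, and assign $S$ to a cell containing it. Let $\mu_S=p\lambda e^{-\lambda Q_u(x^S)}>0$. At $x^S$,
$$\nabla\Phi_S=\mu_S\nabla Q_u,\qquad \nabla^2\Phi_S=\mu_S\bigl(\gamma\operatorname{diag}(u)-\lambda\nabla Q_u\nabla Q_u^\top\bigr).$$
Since $a\succeq0$, all of its entries are at most $B$ in absolute value. By (4),
$$-\mathsf G\Phi_S(x^S)\le\mu_S(2B+2\lambda B)\le4\mu_S\lambda B.\tag{5}$$

Call $i$ *regular* if $|w_i|\le1/k$. At most $k$ coordinates are not regular. For regular $i\in S$ we have $|\partial_iQ_u|\le2/k$, and hence
$$\partial_{ii}\Phi_S(x^S)\ge\frac{\mu_S\gamma}{k}\Bigl(1-\frac{4\Lambda}{k}\Bigr)\ge\frac{\mu_S\gamma}{2k}.\tag{6}$$
For $i\notin S$ we have $\partial_{ii}\Phi_S(x^S)\le0$.

**One cell.** Fix a cell $C$ to which some set is assigned. Let $U$ be the union of its assigned sets, and let $S_0$ minimize $\mu_S$ among them. Write $\mu=\mu_{S_0}$ and $J=J(x^{S_0})$. Because $h^C$ is constant, Lemma 1 and (6) give $h_i^C\ge\mu\gamma/(2k)$ for every regular $i\in U$.

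Apply (3) at $x^{S_0}$. Every summand is nonnegative, and each regular $i\in(U\cap J)\setminus S_0$ contributes at least $\mu\gamma/(2k)$. With (5), this gives
$$\frac{\sigma^2}{2}\cdot\frac{\mu\gamma}{2k}\,\bigl(|U\cap J|-2k\bigr)\le4\mu\lambda B .$$
Since $\Lambda B/\sigma^2\ge1$, we obtain
$$|U\cap J|\le18k\Lambda B/\sigma^2\le\theta d/2 .$$
As $|J|\ge\theta d$, it follows that $|U|\le(1-\theta/2)d$.

**Counting.** The fraction of all $k$-subsets assigned to $C$ is at most
$$\binom{|U|}{k}\Big/\binom dk\le(1-\theta/2)^k\le e^{-\theta k/2}.$$
Every subset is assigned to a cell, so $N\ge e^{\theta k/2}$. ∎

### Proof of Theorem 2

We use three standard results.

**Proposition 1 (Alexandrov's theorem and the Jacobian inequality; see McCann 1997, Section 4).** *A finite convex function $F$ on a Euclidean space has a second-order Taylor expansion at almost every point. For every Borel set $Z$,*
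$$\int_{\{\nabla F\in Z\}}\det\nabla^2F\le\operatorname{vol}(Z).$$

**Proposition 2 (Bernstein's maximal inequality; see Boucheron, Lugosi, and Massart 2013, Chapter 2).** *Suppose that each of $Y_1,\dots,Y_d$ has variance at most $v$ and is a sum of independent centered variables bounded by $M$ in absolute value. Then*
$$\mathbb E\max_j|Y_j|\le\sqrt{2v\ln(2d)}+\tfrac M3\ln(2d).$$

**Proposition 3 (McDiarmid 1989).** *Let $Y$ be a function of $k$ independent variables that changes by at most one when any single variable changes. Then $\mathbb P[Y\ge\mathbb EY+t]\le e^{-2t^2/k}$ for $t\ge0$.*

**Parameters.** Write $\ell=\ln(2d)$ and set
$$\eta=\frac1{10R\ell},\qquad m=\Bigl\lfloor\frac{\eta^2d}{10}\Bigr\rfloor,\qquad \tau=\frac{120R^2d}{m^2},\qquad k=\Bigl\lfloor\frac1{100\tau^2d}\Bigr\rfloor .$$
Note that $R\ge6$. If $m=0$, the theorem is trivial for small $c$. Otherwise $\ell\ge1$ and $m\ge\eta^2d/20$. It follows that $k\le m$ and $k+1\ge c'd/(R^{12}\ell^8)$ for an absolute constant $c'>0$. It therefore suffices to prove $N\ge\frac12e^{k/2}$, and we may assume $k\ge1$.

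**Random test functions.** Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,d\}$, and let $u=\frac1k\sum_re_{i_r}$. Independently, draw $b\sim\mathcal N(0,(16d)^{-2}\mathrm{Id})$. By Markov's inequality, $\|b\|_1\le1/8$ with probability at least $1/2$. For such $b$, let
$$\Phi(x)=\tfrac13\bigl(Q_u(x)+\gamma\,b\cdot(x-x_0)\bigr).$$
By (4), $\Phi\le11/12<p$ on $\overline D$, and $\Phi\le-\gamma/12<p-1$ on $T\cap\overline D$. So Lemma 1 applies. Also $\|\nabla\Phi\|_1\le1$ and $\nabla^2\Phi=\frac\gamma3\operatorname{diag}(u)$, which gives $-\mathsf G\Phi\le B-\frac{\sigma^2}2\Delta\Phi$ on $D\setminus T$.

Put $\Psi_u=(3V-Q_u)/\gamma$ and $y^C=3h^C/\gamma$. Minimizing $V-\Phi$ is the same as minimizing $\Psi_u(x)-b\cdot x$. By Lemma 1, a minimizer $x$ and a cell $C\ni x$ satisfy
$$y^C(x)\ge u,\qquad \sum_iy_i^C(x)\le R,\qquad \Delta\Psi_u(x)\le R.\tag{7}$$

Let $\mathcal E_C$ be the event that some minimizer of $\Psi_u(x)-b\cdot x$ over $\overline D$ lies in $D$ and satisfies (7). For each $u$, the corresponding set of vectors $b$ is a countable union of compact sets, so the event is measurable. We have shown that $\sum_C\mathbb P[\mathcal E_C]\ge1/2$. It remains to prove $\mathbb P[\mathcal E_C]\le e^{-k/2}$ for each cell.

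Fix $C$ and write $y(x)=y^C(x)=Ax+y(0)$. Greedily select rows of $A$, each at Euclidean distance at least $\tau$ from the span of the earlier ones. Stop when $m$ rows have been selected or no row qualifies. Let $\mathcal I$ index the selected rows, let $E$ be their span, and let $P$ be the orthogonal projection onto $E$.

**Case 1: $|\mathcal I|=m$.** If $x$ satisfies (7), then $Px$ belongs to
$$Z=\Bigl\{z\in E:\ y_i(z)\ge0\text{ for }i\in\mathcal I,\ \sum_{i\in\mathcal I}y_i(z)\le R\Bigr\}.$$
By Gram–Schmidt, the map $z\mapsto(y_i(z))_{i\in\mathcal I}$ has Jacobian at least $\tau^m$ on $E$. Thus
$$\operatorname{vol}(Z)\le\frac{R^m}{m!\,\tau^m}\le\Bigl(\frac{eR}{m\tau}\Bigr)^m .$$

Condition on $u$ and on $b^\perp=b-Pb$. Define the convex function
$$F(\xi)=\max_{x\in\overline D}\bigl[(b^\perp+\xi)\cdot x-\Psi_u(x)\bigr],\qquad\xi\in E.$$
Take a point $\xi$ at which $F$ has a second-order expansion and at which $\mathcal E_C$ holds for $b=b^\perp+\xi$, with minimizer $x$. Then $\nabla\Psi_u(x)=b$ and $\nabla^2\Psi_u(x)\succeq0$. The restriction $H$ of this Hessian to $E$ has trace at most $R$, by (7).

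For small $\zeta,v\in E$, using $x+v$ in the maximum gives
$$F(\xi+\zeta)\ge F(\xi)+\zeta\cdot x+\zeta\cdot v-\tfrac12v^\top Hv+o(\|v\|_2^2).$$
Let $M=H+(R/m)\mathrm{Id}$ and take $v=M^{-1}\zeta$. We obtain $\nabla F(\xi)=Px\in Z$ and $\nabla^2F(\xi)\succeq M^{-1}$. Since $\operatorname{tr}M\le2R$, the arithmetic-geometric mean inequality gives $\det\nabla^2F(\xi)\ge(m/(2R))^m$.

By Proposition 1, the set of all $\xi$ for which $\mathcal E_C$ holds has volume at most $(2R/m)^m\operatorname{vol}(Z)$. The vector $Pb$ is independent of $(u,b^\perp)$, and its density is at most $(7d)^m$. Therefore
$$\mathbb P[\mathcal E_C]\le\Bigl(\frac{14eR^2d}{m^2\tau}\Bigr)^m=\Bigl(\frac{14e}{120}\Bigr)^m\le e^{-m}\le e^{-k/2}.$$

**Case 2: $|\mathcal I|<m$.** Every row of $A'=A(\mathrm{Id}-P)$ has norm at most $\tau$, so $\|A'\|_F^2\le d\tau^2$. Let $\Pi$ be the orthogonal projection onto $AE+\mathbb R\,y(0)$. Then $\operatorname{tr}\Pi\le m$ and
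$$y(x)=\Pi y(x)+(\mathrm{Id}-\Pi)A'x.\tag{8}$$

Let $\mathcal K=\{x\in[-1,1]^d:y(x)\ge0,\ \sum_iy_i(x)\le R\}$. If $\mathcal K$ is empty, so is $\mathcal E_C$. Otherwise define
$$Y=\max_{x\in\mathcal K}\sum_{r=1}^k\min\{k\,y_{i_r}(x),1\}.$$
The event $\mathcal E_C$ implies $Y=k$, and changing one $i_r$ changes $Y$ by at most one. By Proposition 3, it suffices to show $\mathbb EY\le k/2$.

Call $i$ *heavy* if $\Pi_{ii}>\eta^2$. There are at most $m/\eta^2\le d/10$ heavy coordinates. Let $s$ be the sum of the vectors $e_{i_r}$ over the non-heavy samples, and let $z=s-\mathbb Es$. Each entry of $\mathbb Es$ is at most $k/d$, and $\mathbb Ezz^\top\preceq(k/d)\mathrm{Id}$. By (8),
$$\frac Yk\le\frac{\#\{r:i_r\text{ is heavy}\}}{k}+\frac{Rk}{d}+R\|\Pi z\|_\infty+\sqrt d\,\|A'^\top(\mathrm{Id}-\Pi)z\|_2 .$$

The last norm has second moment at most $(k/d)\|A'\|_F^2\le k\tau^2$.

If $i$ is not heavy, then $|\Pi_{ji}|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le\eta$. Also $\sum_i\Pi_{ji}^2\le1$. Hence $(\Pi z)_j$ is a sum of independent centered variables bounded by $2\eta$, with total variance at most $k/d$. Proposition 2 now gives
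$$\frac{\mathbb EY}{k}\le\frac1{10}+\frac{Rk}{d}+R\sqrt{\frac{2k\ell}{d}}+\frac23R\eta\ell+\tau\sqrt{kd}.$$
We have $k/d\le1/(1000R^2\ell^2)$ and $kd\tau^2\le1/100$, so each of the five terms is at most $1/10$. This completes the proof. ∎

### Proof of Theorem 3

**The network.** The assumption on $\sigma$ gives $k\le d$. Let $L$ be the least integer with $4^L>k$. Then $4^L\le4k$ and $1\le L\le2\ln(2d)$. Put $t_0=1/2$, and for $1\le j\le L$ put
$$\delta_j=\tfrac18\bigl(2^{-j}+L^{-1}\bigr),\qquad t_j=t_{j-1}+\delta_j .$$
Note that $t_L<3/4$. Define
$$v(t)=\sum_{j=1}^L\frac{4^j}{k\delta_j^3}\Bigl[(t-t_{j-1})_+^3+(-t-t_{j-1})_+^3\Bigr],\qquad V(x)=\epsilon(1+x_1)+\sum_{i=1}^dv(x_i).$$
For $1\le j\le L$ and $|t|\ge t_j$, we have $v(t)\ge4^j/k$. Since $v(0)=0$ and $4^L>k$, conditions (1) hold.

Let the *level* $j_i$ of $x_i$ be the number of thresholds among $t_1,\dots,t_L$ that are at most $|x_i|$. If $V(x)\le1$, then
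$$\sum_{i:\,j_i\ge1}4^{j_i}\le k.\tag{9}$$
In that case all levels are below $L$, so $x\in(-3/4,3/4)^d$. If also $x\notin\operatorname{int}T$, then $x_1\ge-1/4$.

**Interval bounds.** On any box with $x_1\ge-1/4$, IBP gives $\partial_1V\ge\epsilon$. For $0\le j<L$, the IBP upper bound for $v''$ on $[-t_{j+1},t_{j+1}]$ is
$$q_j=12\sum_{r=1}^{j+1}\frac{4^r}{k\delta_r^3}(t_{j+1}-t_{r-1}).$$
The $\delta_r$ decrease, so $t_{j+1}-t_{r-1}\le(j+2-r)\delta_r$. We also have $\sum_{n\ge0}(n+1)4^{-n}=16/9$ and $\delta_{j+1}^{-2}\le256\min\{4^j,L^2\}$. Together these give
$$q_j\le2^{15}\,\frac{4^j}{k}\min\{4^j,L^2\}.\tag{10}$$

**The cover.** For each $1\le j<L$, partition the coordinates into $k4^j$ possibly empty blocks of size at most $\lceil d/(k4^j)\rceil$. A *selection* chooses $n_j$ blocks at each level $j$, subject to $\sum_jn_j4^j\le k$.

The box of a selection restricts $x_i$ to $[-t_{j+1},t_{j+1}]$, where $j$ is the highest level at which the block of $i$ is chosen, or $j=0$ if there is none. It also requires $x_1\ge-1/4$.

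Given $x$ with $V(x)\le1$ and $x\notin\operatorname{int}T$, choose the level-$j_i$ block of each $i$ with $j_i\ge1$. By (9) this is a selection, and its box contains $x$.

By (10), the bounds on the second derivatives over any such box sum to at most
$$dq_0+\sum_jn_j\Bigl(\frac d{k4^j}+1\Bigr)q_j\le2^{15}\Bigl(\frac{2d}k+L^2\Bigr).$$
The IBP bound on the generator is therefore at most
$$-\epsilon+2^{15}\sigma^2d/k+2^{14}\sigma^2L^2\le-\epsilon+\epsilon/4+\epsilon/8\le-\epsilon/2.$$

A set of $M$ elements has at most $(eM/n)^n$ subsets of size at most $n$, for real $0<n\le M$. Since $n_j\le k4^{-j}$, the logarithm of the number of selections is at most
$$k\sum_{j\ge1}4^{-j}(1+j\ln16)<2k.$$
If $k\le3$, then $L=1$ and there is only one selection. This proves the first part.

**The partition.** Split the coordinates in order at $\pm t_1,\dots,\pm t_L$, and give each piece the level of its interior. Stop a branch as soon as the sum in (9), taken over the processed coordinates, exceeds $k$. IBP then gives $V>1$ on that box.

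If a branch processes all coordinates without stopping, split it once more at $x_1=-1/4$. The lower part lies in $T$. The upper part lies in the box of a selection, so it passes the generator test.

Before this last split, encode each leaf by an integer vector. Its entry is $\pm4^{j-1}$ for a piece of level $j\ge1$, with the sign of the piece, and zero for all other coordinates. The vector determines the leaf, and its $\ell_1$-norm is at most $(k+4^L)/4\le2k$. There are at most $\binom{2d+2k}{2k}\le(2ed/k)^{2k}$ such vectors. The last split at most doubles the count. ∎
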